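# Local synchronization of electrically coupled resonate-and-fire networks: size thresholds at weak coupling and criteria at any coupling strength

Claude

*Autonomous unpublished manuscript*

## Abstract

Chartrand, Goldman and Lewis used a phase model to show that spikes, and usually subthreshold fluctuations, synchronize a weakly coupled pair of resonate-and-fire neurons. We prove local stability theorems for the unreduced model with $N$ identical cells, each having a stable, non-grazing spiking cycle. For weak subthreshold coupling, with hard or soft reset, one explicit inequality decides (apart from its equality case) whether synchrony is stable on every connected network of given size and asymmetry. For weak symmetric coupling with spikes and hard reset, we find the corresponding size threshold for a basin of attraction that does not shrink with the coupling. Both thresholds can lie between three and four cells. We then allow any coupling strength. For subthreshold coupling with hard reset, an explicit class of plateau cells has stable synchrony in all-to-all networks of every size, while cells rising monotonically from a negative reset have unstable synchrony in all sufficiently large ones. With spikes, synchrony is locally stable on every strongly connected network.

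## 1 Introduction

A gap junction transmits both the spikes of a neuron and the slower voltage changes between them. In resonant neurons the slower signal can be large, taking the form of a depolarized plateau or an after-hyperpolarization (AHP). The synchronizing effect of each signal is usually assessed on two weakly coupled cells. Our goal is to determine when that assessment survives in larger networks and at stronger coupling.

Chartrand, Goldman and Lewis [2] analyzed the pair for the resonate-and-fire model [8]. Using the adjoint method for hybrid systems [9, 15], they computed the *interaction function* $H$ of the phase model. They showed that the spike always favors synchrony. By an expansion in small damping and by numerical evaluation, they also found that the subthreshold slope $H_{odd}'(0)$ is positive except near the edge of the spiking regime, with a much stronger effect for plateau cells than for AHP cells. They treated three cells by a Fourier truncation and left large networks open. For electrically coupled integrator neurons see [4, 11], and for a recent phase reduction of a synaptically coupled hybrid pair see [3].

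The obstacle in a network is that the reset makes the coupling current jump, so the linearization about synchrony depends on the firing order. Master stability functions for nonsmooth oscillators [5, 6, 14] therefore do not apply directly. Lai, Thul and Coombes [10] use order-dependent saltation matrices to detect instability in such problems. Timme, Wolf and Geisel [16] control all orders at once for inhibitory pulse-coupled oscillators. Goel and Ermentrout [7] found that stability can depend on the size of an all-to-all pulse-coupled network, and Achuthan and Canavier [1] test it by splitting one cell from the rest.

We borrow that splitting for our instability proofs. Our main step is the converse at weak coupling: a Lyapunov function of the ranked phases shows that no graph and no firing order does worse. The resulting criterion holds for the full hybrid model at any positive damping, and it reduces to $H_{odd}'(0)>0$ for a symmetric pair.

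Section 2 defines the model, and Section 3 derives a phase reduction with error bounds uniform over networks of a given size. Section 4 proves the size thresholds for weak subthreshold coupling (Theorem 1) and for weak coupling with spikes and hard reset (Theorem 2). Section 5 treats arbitrary coupling strength, first for subthreshold coupling with hard reset (Theorems 3 and 4) and then with spikes (Theorem 5).

## 2 Resonate-and-fire model

### 2.1 Single cell

Between spikes, the state $x=(v,w)$ obeys

$$\dot x=A(x-x_{eq}),\qquad A=\begin{pmatrix}-\lambda&-1\\1&-\lambda\end{pmatrix},\qquad x_{eq}=(v_{eq},0),\qquad\lambda>0 .$$

The cell fires when $v$ reaches $0$ from below. We fix a spiking cycle $\bar x=(\bar v,\bar w)$ of period $T$, running from $x_R=(v_R,w_R)$ to $x_T=(0,w_T)$. The reset is

$$(v,w)\mapsto\big(v_R,\ w_R+\gamma(w-w_T)\big),$$

with $\gamma=0$ for *hard* reset and $\gamma=1$ for *soft* reset. Plateau cells have $v_R>0$ and AHP cells have $v_R<0$. Put

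$$a=\dot{\bar v}(T),\qquad\sigma=\frac{\dot{\bar w}(T)}a,\qquad g=e^{-\lambda T}\cos T,\qquad s=e^{-\lambda T}\sin T,\qquad m=\gamma(g+\sigma s).$$

Here $m$ is the multiplier of the cycle [2]. Throughout, the cycle is assumed stable and non-grazing, meaning that

$$|m|<1,\qquad v_R\ne0,\qquad a>0,\qquad\dot{\bar v}<0\ \text{ at any zero of $\bar v$ in }(0,T).\tag{2.1}$$

Solving backward from the threshold gives

$$\dot{\bar v}(T-u)=ae^{\lambda u}(\cos u+\sigma\sin u).\tag{2.2}$$

### 2.2 Spikes and coupling

Let $e_1,e_2$ be the unit vectors in $v$ and $w$. A network of $N\ge2$ identical cells with conductances $k_{ij}\ge0$, $k_{ii}=0$, obeys

$$\dot x_i=A(x_i-x_{eq})+e_1\sum_jk_{ij}(v_j-v_i).$$

As in [2], a spike is a $\delta$-function of area $M\ge0$, so the firing of cell $j$ raises $v_i$ by $Mk_{ij}$. A cell carried from below threshold to or past it fires at the same instant. All cells firing at one instant are reset and are otherwise unaffected by the spikes of that instant. This implements the convention of [2] that a cell is insensitive during its own spike. *Subthreshold coupling* means $M=0$.

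We write $\kappa$ for the largest conductance and $k_{\min}$ for the smallest nonzero one. For $y\in\mathbb R^N$, let

$$\|y\|=\sum_i|y_i|,\qquad\operatorname{osc}y=\max y-\min y,\qquad E(y)=\tfrac12\sum_{i,j}k_{ij}|y_i-y_j|.$$

For $\alpha\ge1$, let $\mathcal N(N,\alpha)$ be the class of connected networks with $k_{ij}\le\alpha k_{ji}$ for all $i,j$. The case $\alpha=1$ is symmetric coupling. In each such network $E(y)\ge k_{\min}\operatorname{osc}y$.

## 3 Phase reduction with error bounds

### 3.1 Phase and amplitude coordinates

Continue $\bar x$ slightly beyond $[0,T]$ by the linear flow. The spiral does not cross itself and $a\neq0$, so

$$x=\bar x(u)+\eta\,e^{A(u-T)}e_2$$

defines smooth coordinates $(u,\eta)$ on a strip around it. An uncoupled cell has $\dot u=1$ and $\dot\eta=0$. Near $x_T$ the threshold is $u=T$, and at $x_T$ we have $\nabla u=(1/a,0)$ and $\nabla\eta=(-\sigma,1)$. The gradients at $\bar x(u)$ are obtained by applying $e^{A^\top(T-u)}$.

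Define the phase

$$\Theta=u+\zeta\eta,\qquad\zeta=-\frac{\gamma s}{a(1-m)}.$$

Since $e^{AT}e_2=(-s,g)$, at $x_R$ we have $\gamma\,\partial_w\Theta=\zeta$ and $\gamma\,\partial_w\eta=m$. The reset therefore acts as

$$\Theta\mapsto\Theta-T+O(\eta^2),\qquad\eta\mapsto m\eta+O(\eta^2).\tag{3.1}$$

The function $Z_v(u)=\partial_v\Theta(\bar x(u))$ is the phase response curve of [2]. Its values just before and just after firing are

$$Z_T=\frac{1-\gamma g}{a(1-m)},\qquad Z_0=\frac{g-\gamma e^{-2\lambda T}}{a(1-m)}<Z_T,$$

and $Z_v(T-u)=e^{-\lambda u}(Z_T\cos u+\zeta\sin u)$.

A *cycle* of the network runs between successive passages of cell 1 through $\Theta=T/2$. Within a cycle, time $\tau$ starts at $-T/2$. The *lag* of cell $i$ is $\psi_i=\tau+T-\Theta(x_i)$ before it fires and $\psi_i=\tau-\Theta(x_i)$ afterward. Restarting the clock shifts all lags equally.

We measure the distance from synchrony by $d=\operatorname{osc}\psi+\|\eta\|$ and write $d_n$ for its value at the start of cycle $n$. It is comparable to $\max_i|x_i-\bar x(T/2)|$.

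Synchrony is *stable* if, for every $\epsilon>0$, all solutions with sufficiently small $d_0$ behave as follows: each cell fires once per cycle, the firing times within a cycle differ by less than $\epsilon$, $d_n<\epsilon$ for all $n$, and $d_n\to0$. Otherwise it is *unstable*.

### 3.2 One-sided slopes of the interaction function

Extend $\bar v$ and $Z_v$ periodically. The subthreshold interaction function is

$$H(\phi)=\frac1T\int_0^TZ_v(u)\,[\bar v(u+\phi)-\bar v(u)]\,du .$$

The bracket equals $\phi\,\dot{\bar v}(u)+O(\phi^2)$ except on an interval of length $|\phi|$ next to the reset. For $\phi>0$ that interval precedes the reset, and the bracket there is $v_R+O(\phi)$. For $\phi<0$ it follows the reset, and the bracket is $-v_R+O(\phi)$. Hence

$$TH(\phi)=h(\phi)+O(\phi^2),\qquad h(\phi)=\begin{cases}h_+\phi,&\phi\ge0,\\h_-\phi,&\phi\le0,\end{cases}\tag{3.2}$$

where

$$h_+=I+v_RZ_T,\qquad h_-=I+v_RZ_0,\tag{3.3}$$

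and, by (2.2) and $a(Z_T+\sigma\zeta)=1$,

$$I=\int_0^TZ_v\dot{\bar v}\,du=\frac T2+\frac a2\sin T\,\big[(Z_T-\sigma\zeta)\cos T+(\sigma Z_T+\zeta)\sin T\big].$$

The slope $h_+$ measures the pull on a follower toward its leader, and $h_-$ the pull on the leader toward the follower. A symmetric pair sees only $H_{odd}'(0)=(h_++h_-)/2T$.

### 3.3 The return map at weak coupling

Here and in Section 4, constants depend only on the cell, $N$, $M$ and $\alpha$. Let $\psi,\eta$ and $\psi',\eta'$ be the values at the start and end of a cycle, and let $t=(t_i)$ be the firing times. The total kicks to cell $i$ before and after it fires are

$$\xi_i^-=M\sum_{j:\,t_j<t_i}k_{ij}+|v_i(t_i^-)|,\qquad\xi_i^+=M\sum_{j:\,t_j>t_i}k_{ij}.$$

The term $|v_i(t_i^-)|$ is nonzero only when spikes trigger cell $i$. We then regard the cell as kicked exactly onto the threshold, which does not alter its reset. Put $\Xi^\pm=\sum_i\xi_i^\pm$ and $\Xi=\Xi^-+\Xi^+$.

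**Lemma 1.** *If $\varepsilon=d+\kappa$ is small enough, each cell fires exactly once in the cycle, with $t_i=O(\varepsilon)$. With $R=\varepsilon\,(E(t)+\Xi+\|\eta\|)$,*

$$\psi_i'=\psi_i-\sum_jk_{ij}h(t_i-t_j)-Z_T\xi_i^--Z_0\xi_i^++O(R),\tag{3.4}$$

$$\|\eta'\|\le|m|\,\|\eta\|+C\big(E(t)+\Xi+\varepsilon\|\eta\|\big),\tag{3.5}$$

$$\|t-\psi\|+\|t-\psi'\|\le C\big(E(t)+\Xi+\|\eta\|\big).\tag{3.6}$$

*For hard reset, in addition,*

$$t_i=\psi_i-Z_T\xi_i^-+O(E(t)+R).\tag{3.7}$$

*Proof.* Let $J_i$ be the integral of the absolute coupling current to cell $i$ over the cycle, plus its kicks, and let $J=\sum_iJ_i$.

While the states stay bounded and no cell has fired twice, the accumulated input is $O(\kappa)$. Each cell then stays within $O(\varepsilon)$ of the continued orbit, at $\bar x(T+\tau)$ before firing and $\bar x(\tau)$ afterward. A firing event must be started by a cell reaching threshold with $\dot v\ge0$, which by (2.1) can happen only near $x_T$. Since $a>0$ and $v_R\neq0$, every cell fires exactly once, at $t_i=O(\varepsilon)$. The cycle ends at time $T/2+O(\varepsilon)$.

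The running values $\psi_i(\tau),\eta_i(\tau)$ change only through the input and through (3.1). On the threshold, $t_i=\psi_i(t_i)+\zeta\eta_i(t_i)$. Thus, throughout the cycle,

$$|\eta_i(\tau)|+|\psi_i(\tau)-t_i|\le C(|\eta_i|+J_i),\qquad\|\eta'\|\le(|m|+C\varepsilon)\|\eta\|+CJ.\tag{3.8}$$

With $\bar v$ periodic, it follows that $v_i(\tau)=\bar v(\tau-t_i)+O(|\eta_i|+J_i)$. The current to cell $i$ is therefore

$$\sum_jk_{ij}\,[\bar v(\tau-t_j)-\bar v(\tau-t_i)]+O\big(\kappa(\|\eta\|+J)\big).\tag{3.9}$$

Each bracket has absolute integral $O(|t_i-t_j|)$. Summing over $i$ and absorbing the term $O(\kappa J)$ gives

$$J\le C\big(E(t)+\Xi+\kappa\|\eta\|\big).$$

With (3.8), this proves (3.5) and (3.6).

An input changes $\psi_i$ at the rate $-\partial_v\Theta(x_i)=-Z_v(\tau-t_i)+O(\varepsilon)$ per unit of charge. For kicks before and after firing, this rate is $-Z_T+O(\varepsilon)$ and $-Z_0+O(\varepsilon)$ respectively. These $O(\varepsilon)$ errors contribute $O(\varepsilon J)=O(R)$, as does the remainder in (3.9). By (3.2), the $j$th bracket in (3.9) integrates against $Z_v(\tau-t_i)$ to $h(t_i-t_j)+O(\varepsilon|t_i-t_j|)$. The reset contributes $O(\eta_i(t_i)^2)=O(R)$. This proves (3.4).

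For hard reset $\zeta=0$, and stopping the same calculation at the firing time gives (3.7). ∎

The lags enter the error only through $E$, which weights each edge by its own conductance. This lets us treat networks with arbitrarily weak bottlenecks.

## 4 Synchronization of $N$ weakly coupled cells

### 4.1 Subthreshold contribution

Size and asymmetry enter through a single number, $\nu=\alpha(N-1)$. Define

$$\Lambda=\min\{h_++\nu h_-,\ \nu h_++h_-\}.$$

**Theorem 1.** *Let $M=0$, with hard or soft reset.*

*(a) If $\Lambda>0$, there are $\delta,c,C>0$ such that synchrony is stable on every network in $\mathcal N(N,\alpha)$ with $\kappa<\delta$. Moreover, $d_0<\delta$ implies $d_n\le C(1+ck_{\min})^{-n}d_0$.*

*(b) If $\Lambda<0$, then for all sufficiently small $k>0$ synchrony is unstable on the star with $k_{1j}=\alpha k$ and $k_{j1}=k$ for $j\ge2$.*

*Proof.* Here $\Xi=0$. Let $y$ be either $\psi$ or $\psi'$. By (3.6), replacing $t$ by $y$ changes $E$ and the sum in (3.4) by $O(\kappa(E(t)+\|\eta\|))$. In particular $E(t)\le2E(y)+C\kappa\|\eta\|$, and

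$$\psi_i'-\psi_i=-\sum_jk_{ij}h(y_i-y_j)+O\big(\varepsilon(E(y)+\|\eta\|)\big),\tag{4.1}$$

$$\|\eta'\|\le(|m|+C\varepsilon)\|\eta\|+CE(y).\tag{4.2}$$

*(a)* We first choose weights $\omega_1\le\dots\le\omega_N$, with sum zero, such that

$$\omega_jh_+-z\,\omega_ih_->0\qquad\text{for all }i<j\text{ and }z\in[1/\alpha,\alpha].\tag{4.3}$$

Since $\Lambda>0$, there are three cases.

- If $h_+>0\ge h_-$, take $\omega=(-(N-1),1,\dots,1)$. The left side of (4.3) is at least $h_++\nu h_-$ for $i=1$, and at least $h_+$ otherwise.
- If $h_->0\ge h_+$, take $\omega=(-1,\dots,-1,N-1)$. The left side is at least $(\nu h_++h_-)/\alpha$ for $j=N$, and at least $h_-/\alpha$ otherwise.
- If both slopes are positive, take $\omega_j=b^j$ for $j\ge2$, with $b>\max(1,\alpha h_-/h_+)$, and $\omega_1=-\sum_{j\ge2}\omega_j$.

Let $y_{(1)}\le\dots\le y_{(N)}$ be the ranked coordinates of $y$, and set

$$V(y)=\sum_i\omega_iy_{(i)}=\sum_{r<N}\Big(\sum_{j>r}\omega_j\Big)\big(y_{(r+1)}-y_{(r)}\big).$$

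The inner sums are positive, so $V$ is invariant under common shifts and comparable to $\operatorname{osc}y$. By the rearrangement inequality, $V(y)\ge\sum_i\omega_iy_i$ for every labeling of the cells.

Label the cells so that the *final* lags $\psi'$ are nondecreasing. Then (4.1) with $y=\psi'$ gives

$$\begin{aligned}V(\psi')-V(\psi)&\le\sum_i\omega_i(\psi_i'-\psi_i)\\&=-\sum_{i<j}(\psi_j'-\psi_i')\,(\omega_jk_{ji}h_+-\omega_ik_{ij}h_-)+O\big(\varepsilon(E(\psi')+\|\eta\|)\big)\\&\le-c_0E(\psi')+C\varepsilon\,(E(\psi')+\|\eta\|).\end{aligned}$$

The last step uses (4.3) with $z=k_{ij}/k_{ji}$ on each edge, so $c_0>0$ does not depend on the network.

Let $U=V(\psi)+\beta\|\eta\|$, with $\beta=c_0/2C$ and $C$ as in (4.2). For $\varepsilon$ below a fixed bound,

$$U'\le U-c_1\big(E(\psi')+\|\eta\|\big).$$

Since $U$ is comparable to $d$, induction shows that $\varepsilon$ stays below that bound if $\delta$ is small. By (4.2) and connectedness, $E(\psi')+\|\eta\|\ge c_2k_{\min}U'$. Hence $(1+ck_{\min})U'\le U$. The firing times differ by $O(d_n)$, by (3.6).

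*(b)* Start cells $2,\dots,N$ in the same state, which they then keep sharing, and let $\phi=\psi_2-\psi_1$. Take $\phi>0$ if $\Lambda=h_++\nu h_-$, and $\phi<0$ otherwise. Equations (4.1) and (4.2) with $y=\psi$ become

$$\phi'=(1+k|\Lambda|)\phi+O\big(\varepsilon(k|\phi|+\|\eta\|)\big),\qquad\|\eta'\|\le(|m|+C\varepsilon)\|\eta\|+Ck|\phi|.$$

Fix $C_1=2C/(1-|m|)$. While $\varepsilon$ is below a fixed bound, the cone $\|\eta\|\le C_1k|\phi|$ is invariant. In it, $\phi$ keeps its sign and grows by a factor of at least $1+k|\Lambda|/2$ per cycle. Solutions starting with $\eta=0$ and arbitrarily small $\phi$ of the chosen sign therefore leave a fixed neighborhood of synchrony. ∎

By (3.3), the condition $\Lambda>0$ is equivalent to

$$\boxed{\,H_{odd}'(0)>\frac{\nu-1}{\nu+1}\cdot\frac{|v_R|\,(Z_T-Z_0)}{2T}\,}\tag{4.4}$$

For $\nu=1$ this is the criterion of [2]. If both slopes are positive, it holds for all $N$ and $\alpha$. If they have opposite signs and a positive sum, it holds exactly when $\nu<\max|h_\pm|/\min|h_\pm|$.

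For example, take hard reset with $v_{eq}=w_R=0$ and $v_R=-1$. Then $T=\pi/2$, $\sigma=\lambda$, and

$$h_-=\frac\pi4+\frac\lambda2,\qquad h_+=h_--e^{\lambda\pi/2}.$$

At $\lambda=0.1$, the value used in [2], $h_-\approx0.835$ and $h_+\approx-0.335$. At weak coupling, synchrony is stable on every connected symmetric network of two or three such cells, but unstable on a symmetric star of four.

### 4.2 Spike contribution

With spikes, very close cells fire together, and synchrony is locally stable (Theorem 5 below). That mechanism only guarantees a basin whose size is proportional to the conductance. At weak coupling, the question is whether the basin stays of fixed size.

**Theorem 2.** *Let $M>0$, with hard reset.*

*(a) If $(N-1)\cos T<e^{\lambda T}$, there are $\delta,C>0$ with the following property. On every connected symmetric network of $N$ cells with $\kappa<\delta$, each solution with $d_0<\delta$ satisfies $d_n\le Cd_0$ and is exactly synchronous after finitely many cycles.*

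*(b) If $(N-1)\cos T>e^{\lambda T}$, there is $\delta>0$ with the following property. For each $d_0\in(0,\delta)$ and all sufficiently small $k>0$, the all-to-all network $k_{ij}=k$ has a solution that starts at distance $d_0$ and reaches $d_n\ge\delta$.*

*Proof.* Here $m=0$, $Z_T=1/a$ and $Z_0=g/a$. We have $\Xi\ge M\sum_{t_i\ne t_j}k_{ij}$, so $E(t)=O(\varepsilon\Xi)$. Equations (3.4) and (3.7) then give

$$t_i=\psi_i-Z_T\xi_i^-+O(R),\qquad\psi_i'=t_i-Z_0\xi_i^++O(R),\qquad R=O\big(\varepsilon(\Xi+\|\eta\|)\big).\tag{4.5}$$

*(a)* Let $V(y)=\sum_i(y_i-\min y)$. A cell that starts the first firing event has $\xi_i^-=0$, so $\min t\ge\min\psi-CR$. Therefore

$$V(t)\le V(\psi)-Z_T\Xi^-+CR.$$

Raising one coordinate by $z$ increases $V$ by at most $z$. Lowering it by $z$ increases $V$ by at most $(N-1)z$. Hence

$$V(\psi')\le V(t)+Z_*\Xi^++CR,\qquad Z_*=\max\{(N-1)Z_0,\,-Z_0\}.$$

The hypothesis and $|g|<1$ give $0\le Z_*<Z_T$. Symmetry gives $\Xi^+\le\Xi^-$. Thus

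$$V(\psi')\le V(\psi)-\tfrac12(Z_T-Z_*)\,\Xi+CR.$$

Combine this with (3.5). For a small fixed $\beta>0$ and small $\varepsilon$, the function $U=V(\psi)+\beta\|\eta\|$ satisfies $U'\le U-c\,(\Xi+\|\eta\|)$. By induction $d_n\le Cd_0$, and $\Xi$ is summable over cycles.

In a connected network, $\Xi\ge Mk_{\min}$ unless all cells fire together. They therefore do so in some cycle, and the hard reset makes their states identical.

*(b)* Start with $\eta=0$ and with cells $2,\dots,N$ lagging cell 1 by $\phi=d_0$. While $d<\delta$, (3.5) and (3.6) give $\|\eta\|+\|t-\psi\|=O(k)$. So if $\phi\ge d_0$ and $k$ is small, cell 1 fires strictly first. By (4.5),

$$\phi'-\phi=Mk\,[(N-1)Z_0-Z_T]+O(\varepsilon k).$$

For small $\delta$ this is at least $ck$, and the lag grows until $d_n\ge\delta$. ∎

For the plateau cell with $\lambda=0.1$, $v_{eq}=0$, $v_R=1$ and $w_R=-1$, we have $T=7\pi/4$ and $e^{\lambda T}/\cos T\approx2.45$. This threshold also falls between three and four cells.

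## 5 Synchronization at any coupling strength

### 5.1 General considerations

We now fix the network and let constants depend on it. Let $L$ be its Laplacian, $(Ly)_i=\sum_jk_{ij}(y_i-y_j)$, and put

$$\Phi_u(\mu)=\exp\big(u(A-\mu e_1e_1^\top)\big).$$

Between firings, deviations from the synchronous solution evolve by the block matrix $\Phi_u(L)$, obtained by substituting $L$ into each entry. The Hermitian part of $A-\mu e_1e_1^\top$ is at most $-\lambda$ when $\operatorname{Re}\mu\ge0$, so

$$\|\Phi_u(\mu)\|_2\le e^{-\lambda u}\qquad(\operatorname{Re}\mu\ge0).\tag{5.1}$$

Define $G_u(\mu)=e_1^\top\Phi_u(\mu)e_1$ and $F(\mu)=e_1^\top\Phi_T(\mu)\dot{\bar x}(0)$. Duhamel's formula gives

$$F(\mu)=a-\mu K(\mu),\qquad K(\mu)=\int_0^TG_u(\mu)\,\dot{\bar v}(T-u)\,du.\tag{5.2}$$

We split $Lt=P(t)-Q(t)$, where

$$P_i(t)=\sum_jk_{ij}(t_i-t_j)_+,\qquad Q_i(t)=\sum_jk_{ij}(t_j-t_i)_+ .$$

**Lemma 2.** *Let $M=0$, with hard reset. Suppose that a solution near synchrony has consecutive firing times $t_i$ and $T+t_i'$, with all $|t_i|,|t_i'|\le\varepsilon$. Then*

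$$at'+v_RP(t')=F(L)t+v_RG_T(L)Q(t)+O(\varepsilon^2).\tag{5.3}$$

*Proof.* During $[-\varepsilon,\varepsilon]$, a cell has voltage $O(\varepsilon)$ before firing and state $x_R+O(\varepsilon)$ afterward. For $t_i<\tau<\varepsilon$, therefore,

$$\dot x_i=\dot{\bar x}(0)-v_Re_1\sum_{j:\,t_j>\tau}k_{ij}+O(\varepsilon).$$

Integrating gives $x_i(\varepsilon)-\bar x(\varepsilon)=-t_i\dot{\bar x}(0)-v_RQ_i(t)e_1+O(\varepsilon^2)$. At any time $\tau=T+O(\varepsilon)$ up to the next firing, with $\bar v$ continued smoothly, we then have

$$v_i(\tau)-\bar v(\tau)=-\big[F(L)t+v_RG_T(L)Q(t)\big]_i+O(\varepsilon^2).\tag{5.4}$$

For $T-\varepsilon<\tau<T+t_i'$,

$$\dot v_i=a+v_R\sum_{j:\,T+t_j'<\tau}k_{ij}+O(\varepsilon).\tag{5.5}$$

Integrating up to the threshold gives $0=v_i(T-\varepsilon)+a(t_i'+\varepsilon)+v_RP_i(t')+O(\varepsilon^2)$. Now use (5.4) and $\bar v(T-\varepsilon)=-a\varepsilon+O(\varepsilon^2)$. ∎

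For plateau cells the hypothesis propagates. Shift time so that $\min t=0$. By (2.1), the next firing occurs at $T+O(\operatorname{osc}t)$, with all cells within $O(\operatorname{osc}t)$ of $x_T$. Cells that have fired inject positive current, so the others have $\dot v_i\ge a/2$ until they fire. Lemma 2 thus applies with $\varepsilon=O(\operatorname{osc}t)$.

In the same way, the firing times of the first cycle spread over $O(d_0)$, and the distance $d$ after any cycle is $O(\operatorname{osc}t)$. For $v_R>0$, stability therefore follows once the map $t\mapsto t'$ contracts a function comparable to $\operatorname{osc}t$.

We express the size of the plateau by

$$B=v_Re^{-\lambda T}/a .$$

### 5.2 Subthreshold contribution: all-to-all networks

**Theorem 3.** *Let $M=0$, with hard reset and $k_{ij}=k$ for all $i\ne j$.*

*(a) Suppose that $v_R>0$, $T\ge\pi$ and*

$$B+|\sigma|\sqrt{1+T/4}\le\pi/2.\tag{5.6}$$

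*Then synchrony is stable for every $N\ge2$ and every $k>0$.*

*(b) Suppose that $v_R<0$ and that $\bar v$ is nondecreasing on $[0,T]$. Let $\ell=\int_0^T(1-e^{-\lambda u})\,\dot{\bar v}(T-u)\,du>0$. If $N>2|v_R|/\ell$, then synchrony is unstable for every $k>0$.*

*Proof.* Modulo constant vectors, $L$ is multiplication by $\mu=Nk$. Order the cells so that $t$ is nondecreasing. Then $Q_{r+1}-Q_r=-k(N-r)(t_{r+1}-t_r)$. Up to the remainder, components $r+1$ and $r$ of the right side of (5.3) differ by $F_r\,(t_{r+1}-t_r)$, where

$$F_r=F(\mu)-k(N-r)v_RG_T(\mu).$$

*(a)* The Appendix proves that, for $T\ge\pi$ and $\mu>0$,

$$\frac{|F(\mu)|}a\le\frac{\sqrt{1+\mu^2}+\mu|\sigma|\sqrt{1+T/4}}{(1+\pi\mu/4)^2},\qquad|G_T(\mu)|\le\frac{e^{-\lambda T}}{(1+\pi\mu/4)^2}.\tag{5.7}$$

With (5.6), this gives

$$\frac{|F_r|}a\le\chi:=\frac{\sqrt{1+\mu^2}+\pi\mu/2}{(1+\pi\mu/4)^2}<1,$$

because $\sqrt{1+\mu^2}\le1+\mu^2/2<1+\pi^2\mu^2/16$.

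The vector $P(t')$ is nonnegative and vanishes at the earliest cell. The left side of (5.3) therefore has oscillation at least $a\operatorname{osc}t'$. It follows that

$$\operatorname{osc}t'\le\chi\operatorname{osc}t+O\big((\operatorname{osc}t)^2\big).$$

*(b)* Let $D=a+k(N-1)v_R$. Since $v_R=-\int_0^T\dot{\bar v}$ and $\dot{\bar v}\ge0$, (5.1) gives $-(K(\mu)+v_R)\ge\ell$. By (5.2),

$$F_{N-1}-D=k\big[-N(K(\mu)+v_R)+v_R(1-G_T(\mu))\big]\ge k\,(N\ell-2|v_R|)>0 .$$

Consider the solution in which cells $1,\dots,N-1$ reach $x_T$ while cell $N$ is at $x_T-\Delta e_1$, with $\Delta>0$ small. Traced back to the start of the cycle, it has $d_0=O(\Delta)$.

If $D<0$, cell $N$ has $\dot v_N=D+O(\Delta)<0$ just after the others fire. It stays below threshold for a time bounded below independently of $\Delta$, so synchrony is unstable.

If $D\ge0$, suppose that synchrony is stable, so that the firing delay $\phi$ of cell $N$ stays arbitrarily small. Since $F_{N-1}>0$, (5.4) shows that $\phi>0$ implies $\phi'>0$. Lemma 2 then gives

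$$D\phi'=F_{N-1}\phi+O(\phi^2+\phi'^2).$$

Hence $\phi'\ge(1+c)\phi$ in every cycle, a contradiction. ∎

For hard reset, $\sigma=0$ is the condition of no reset-induced shear in [2]. In that case, integrating (2.2) gives

$$B=\frac{\lambda e^{-\lambda T}-\lambda\cos T-\sin T}{1+\lambda^2}\le1+\frac1{eT}.$$

Thus (5.6) holds strictly for every shear-free plateau cell with $T\ge\pi$, whatever its damping.

The condition also allows considerable shear. For the reference plateau cell of [2] ($\lambda=0.1$, $v_R=w_R=1$, $v_{eq}=-0.5$), numerical evaluation gives $T\approx4.578$, $\sigma\approx0.618$ and $B\approx0.649$. The left side of (5.6) is then about $1.554<\pi/2$.

### 5.3 Subthreshold contribution: arbitrary symmetric networks

When the damping over one period is large enough, both the graph and the conductances can be arbitrary.

**Theorem 4.** *Let $M=0$, with hard reset and $v_R>0$. If*

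$$N\Big(1+\frac{T\sqrt{2+2\sigma^2}}{B}\Big)<e^{\lambda T}-\cos T,\tag{5.8}$$

*then synchrony is stable on every connected symmetric network of $N$ cells.*

*Proof.* We suppress errors $O((\operatorname{osc}t)^2)$. Symmetry gives $\sum_iP_i=\sum_iQ_i=E$, and the columns of $L$ sum to zero. Summing (5.3) yields

$$a\sum_it_i'+v_RE(t')=a\sum_it_i+v_R\,g\,E(t).\tag{5.9}$$

The matrix $L$ is symmetric and positive semidefinite. By (2.2) and (5.1),

$$\|K(L)\|_2\le aT\sqrt{1+\sigma^2},\qquad\|G_T(L)\|_2\le e^{-\lambda T}.$$

Since $P$ and $Q$ are nonnegative, $\|Q\|_2\le E$ and $\|P-Q\|_2\le\sqrt2E$.

Evaluate (5.3) at a cell minimizing $t'$, where $P_i(t')=0$. Using $F(L)t=at-K(L)(P(t)-Q(t))$, we obtain

$$a\min t'\ge a\min t-\big(aT\sqrt{2+2\sigma^2}+v_Re^{-\lambda T}\big)E(t).\tag{5.10}$$

Let $U(t)=a\sum_i(t_i-\min t)+v_RE(t)$. Subtracting $N$ times (5.10) from (5.9) gives

$$U(t')\le U(t)-\Big[v_R(1-g)-N\big(aT\sqrt{2+2\sigma^2}+v_Re^{-\lambda T}\big)\Big]E(t).$$

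The bracket is positive by (5.8). Both $U$ and $E$ are comparable to $\operatorname{osc}t$, so $U$ contracts near synchrony. ∎

For $v_{eq}=w_R=0$ we have $T=3\pi/2$, $B=1$ and $\sigma=\lambda$. Condition (5.8) then allows $N\le10$ at $\lambda=1$, and any prescribed $N$ once $\lambda$ is large. It gives no information at $\lambda=0.1$.

### 5.4 Spike contribution

The last result combines (5.1) with the absorption mechanism familiar from Mirollo and Strogatz [13].

**Theorem 5.** *Let $M>0$, with hard or soft reset. Synchrony is stable on every strongly connected network, symmetric or not, at every coupling strength.*

*Proof.* At the first firing, all cells are on or below threshold and within $O(d_0)$ of it. If this distance is less than $Mk_{\min}$, strong connectivity makes them all fire together. For hard reset this completes the proof.

For soft reset, the cells restart at $x_R+\eta_ie_2$, where $\eta_i=w_i-w_T$ at firing. If $\eta$ is small, they again fire together, after a time $T'=T+O(\|\eta\|)$. Modulo constant vectors, the new offsets are

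$$\eta'=W_{T'}(L)\eta,\qquad W_u(\mu)=e_2^\top\Phi_u(\mu)e_2 .$$

By Gershgorin's theorem, the eigenvalues of $L$ have nonnegative real part. So (5.1) bounds the spectral radius of $W_T(L)$ by $e^{-\lambda T}$. There is therefore a norm $|\cdot|_*$ on $\mathbb R^N$ modulo constants in which $W_{T'}(L)$ contracts uniformly for $T'$ near $T$.

The time $T'$ is the minimum of $N$ smooth threshold-crossing times, so it is Lipschitz in $\eta$. Comparison with the synchronous solution whose offsets all equal $\eta_1$ gives

$$\eta_1'=m\eta_1+O(\eta_1^2+|\eta|_*).$$

Thus $|\eta_1|+C|\eta|_*$ contracts for large $C$ and small $\eta$. ∎

## 6 Discussion

### 6.1 Pairs and networks

The corner of the interaction function explains why a pair can be misleading. By (3.2) and (3.3), the even component near the origin is $v_R(Z_T-Z_0)|\phi|/2T$. It is of the same order as the odd component, whereas a Fourier truncation makes it quadratic. It cancels in a symmetric pair, but it accumulates when one cell leads or trails many others. Criterion (4.4) gives the exact worst-case balance. The jump $Z_T-Z_0$ that makes spikes synchronize a pair is also what limits subthreshold synchrony in a network.

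Theorem 3 strengthens the contrast between plateau and AHP cells drawn in [2]. For the two classes it covers, large all-to-all networks with subthreshold coupling have opposite stability at every coupling strength.

### 6.2 Limitations

All results are local and concern identical cells. A solution that leaves a neighborhood of synchrony may later return, as happens in pulse-coupled networks [12]. Theorems 1 and 2 leave their equality cases open, and their coupling bounds depend on $N$. They are sharp for a class of networks, so particular graphs may synchronize beyond the thresholds. Conditions (5.6) and (5.8) are sufficient only. We have not extended Theorems 2–4 to soft reset.

## Appendix: Proof of the bounds (5.7)

Write the first row of $\Phi_u(\mu)$ as $e^{-\lambda u}(p(u),q(u))$. Then

$$\dot p=-\mu p+q,\qquad\dot q=-p,\qquad(p,q)(0)=(1,0).$$

In the classical Prüfer coordinates $(p,q)=\rho\,(\cos\vartheta,-\sin\vartheta)$,

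$$\dot\rho=-\mu\rho\cos^2\vartheta,\qquad\dot\vartheta=1+\mu\sin\vartheta\cos\vartheta .$$

Since $\dot{\bar x}(0)=e^{-AT}(a,a\sigma)^\top$,

$$\frac{F(\mu)}a=\rho(T)\big[\cos(T-\vartheta(T))+\sigma\sin(T-\vartheta(T))\big],\qquad G_T(\mu)=e^{-\lambda T}p(T).\tag{A.1}$$

### A.1 Amplitude

Let $u_0\le\pi/2$ be the time at which $\vartheta$ reaches $\pi/2$, and let $\rho_0=\rho(u_0)$. The symmetry $\vartheta\mapsto\pi/2-\vartheta$ gives

$$-\ln\rho_0=\int_0^{\pi/2}\frac{\mu\cos^2\vartheta\,d\vartheta}{1+\mu\sin\vartheta\cos\vartheta}=\int_0^{\pi/4}\frac{\mu\,d\vartheta}{1+\mu\sin\vartheta\cos\vartheta}\ge\int_0^{\pi/4}\frac{\mu\,d\vartheta}{1+\mu\vartheta}.$$

Hence

$$\rho_0\le(1+\pi\mu/4)^{-1}.\tag{A.2}$$

On $[0,u_0]$, $|q|$ increases to $\rho_0$. Afterward $|q|\le\rho\le\rho_0$.

Both $p$ and $q$ solve $\ddot y+\mu\dot y+y=0$. Comparing initial data shows that $p(u_0+u)=\rho_0q(u)$. Thus $|p|\le\rho_0^2$ after time $u_0$. At time $2u_0$ we have $p=-\rho_0^2$ and $\dot p=0$, so $q=-\mu\rho_0^2$. Since $T\ge\pi\ge2u_0$ and $\rho$ is nonincreasing,

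$$|p(T)|\le\rho_0^2,\qquad\rho(T)\le\rho_0^2\sqrt{1+\mu^2}.\tag{A.3}$$

### A.2 Angle

We have

$$\frac d{du}\Big(\vartheta-u-\frac\mu2\sin^2\vartheta\Big)=-\mu^2\sin^2\vartheta\cos^2\vartheta ,$$

so $-\mu^2T/4\le\vartheta(T)-T\le\mu/2$. Using $\min(1,z)\le\sqrt z$ and $T\ge1$, we obtain

$$|\sin(T-\vartheta(T))|\le\min\big(1,\ \mu\sqrt T/2\big).$$

Consequently

$$(1+\mu^2)\sin^2(T-\vartheta(T))\le\mu^2(1+T/4).\tag{A.4}$$

Substituting (A.2)–(A.4) into (A.1) proves (5.7). ∎
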